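# Logarithmically Many Cost Signals Force an Agent to Contain a World Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which ordinary reinforcement learning tasks, and how many, an agent must solve before its behavior determines the dynamics of its environment. We construct a fixed set of $O(\log S)$ Markov cost functions for environments with $S$ states. In every such environment, any $\varepsilon$-optimal policies for these costs determine all transition probabilities within $O(\varepsilon)$, and a polynomial-time decoder recovers them. The number of tasks is optimal in $S$ and polynomial in the other parameters, and the error is optimal up to a constant. When costs may not depend on the next state, we give an exact combinatorial criterion for identifiability. For such costs the polynomial bound persists if the agent can avoid any two states at once. If it can avoid only one, $O(\log S)$ tasks still suffice, but a factor exponential in the horizon becomes necessary.

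## 1 Introduction

Reinforcement learning (RL) agents are increasingly trained to solve many tasks in one environment. Such an agent need not store a model of the environment, yet it may have learned one implicitly. Whether it must have done so decides if model-free training can bypass model learning. It also decides what an auditor, or an attacker, can learn about a system by watching its controller.

Richens et al. [14] proved that an agent that is competent on a rich family of temporal-logic goals determines the transition probabilities. Their extraction procedure uses separate multi-step goals for each of the $S^2A$ transitions. They left open the problem of finding *simple, universal sets of tasks* whose mastery implies a world model. Later results for Markov rewards require numerical $Q$-values [10] or exactly optimal behavior for every reward [1].

We solve this problem for discounted Markov costs, using an idea from the security of RL. Huang and Zhu [8] showed that the map from costs to $Q$-factors is a piecewise linear bijection. They inverted it to find the exact amount by which a cost must be falsified to change the agent's action. That amount is a function of the transition kernel, which their attacker knows. We use the relation in the opposite direction: we falsify costs, record when the action changes, and solve for the kernel. We then show that the measurements for all pairs of states can be superposed in logarithmically many tasks. Our contributions are as follows.

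1. We determine exactly which kernels are identified by optimal behavior on state-action costs. The answer depends only on which transitions are possible (Theorem 1).
2. We construct task sets of size $O(\log S)$ that work simultaneously for all environments and all near-optimal agents, with error $O(\varepsilon)$ (Theorem 2).
3. We prove that neither $\log S$ nor the order of the error can be improved (Proposition 1).
4. For state-action costs, we prove an exponential separation between environments in which any two states can be avoided and those in which only one can (Theorem 3).

### 1.1 Related Works

The theorem of [14] measures regret through success probabilities and gives entrywise error $O(n^{-1/2})$ from goals of depth $n$. Cifuentes [3] extends it to randomized agents and partial observations. Letcher et al. [10] recover the kernel by inverting the Bellman equation, given $Q$-values. Harwood et al. [6] show that one optimal policy carries $S\log A$ bits about the environment, and our lower bound on the number of tasks is a count of the same kind.

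The closest work is by Batra [1], who assumes that the optimal actions are known for all rewards. He characterizes when two kernels are indistinguishable under state-action rewards, and shows that transition rewards identify every row at a state with at least two actions. The first step of our Theorem 1 is his characterization in another form. To our knowledge, the support criterion, the small universal task sets for imperfect agents, and the exponential separation are new.

The decomposition in Lemma 1 restates the inversion of [8]. It is closely related to the feasible rewards of inverse RL [13] and to potential shaping [12]. Measuring a value by a switching price is classical [2]. Our set system is a robust cover-free family [9,11], and recovering large entries from sparse random sets is familiar from sketching [4]. The additional difficulty here is that superposed measurements interfere through the agent's planning.

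### 1.2 Organization of the Paper

Section 2 defines universal task sets. Section 3 treats identifiability, the constructions and the lower bounds, in that order. Section 4 works through two examples, and Section 5 concludes.

## 2 Preliminaries and Problem Formulation

### 2.1 Preliminaries

An environment has states $\{1,\dots,S\}$, actions $\{a_1,\dots,a_A\}$ with $S,A\ge2$, and a kernel $P$. The probability of moving from $i$ to $j$ under $a$ is $p(i,j,a)$. The discount factor $\beta\in[1/2,1)$ is known, and $H=1/(1-\beta)$ is the horizon.

A *state-action cost* has the form $c(i,a)$. A *transition cost* $c(i,a,j)$ may also depend on the next state. A policy $w$ maps states to actions. Its expected discounted cost from $i$ is $V_c^w(i)$, and $V_c=\min_wV_c^w$. We call $w$ *$\varepsilon$-optimal at $i$* if $V_c^w(i)\le V_c(i)+\varepsilon$, and *$\varepsilon$-optimal* if this holds at every state. For a state-action cost, the $Q$-factors and the gaps are

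$$Q_c(i,a)=c(i,a)+\beta\sum_jp(i,j,a)V_c(j),\qquad g_c(i,a)=Q_c(i,a)-V_c(i).$$

**Notations.** We write $\mathbf 1_B$ for the indicator of a set of states, $e_j$ for $\mathbf 1_{\{j\}}$, and $[\cdot]$ for the indicator of a statement. We view $P$ as an $SA\times S$ matrix and define

$$(MV)(i,a)=V(i)-\beta\sum_jp(i,j,a)V(j).$$

The map $M$ is injective, since $MV=0$ implies $\|V\|_\infty\le\beta\|V\|_\infty$.

### 2.2 Universal Task Sets

A *task* is a cost with values in $[-1,1]$. The agent answers each task with a policy, and the observer sees nothing else.

**Definition 1.** Tasks $c_1,\dots,c_m$ are *$(\varepsilon,\eta)$-universal* for a class of kernels if there is a decoder $(w_1,\dots,w_m)\mapsto\hat p$ with the following property. For every $P$ in the class, whenever each $w_k$ is $\varepsilon$-optimal for $c_k$ under $P$,

$$\max_{i,j,a}|\hat p(i,j,a)-p(i,j,a)|\le\eta.$$

The tasks are fixed first. The environment and the agent's errors may then be chosen adversarially. As in [14], accuracy is entrywise.

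### 2.3 Classes of Environments

An action $a$ *avoids* a set $F$ at $i$ if $p(i,j,a)=0$ for all $j\in F$.

**Definition 2.** A kernel is *avoidable* if, at every state, every single state is avoided by some action. It is *doubly avoidable* if the same holds for every pair of states. A state $i$ is *lazy* if $p(i,i,a)>0$ for all $a$.

For example, a deterministic environment is avoidable when every state has two distinct successors, and doubly avoidable when every state has three.

**Definition 3.** A kernel $P'\ne P$ is a *twin* of $P$ if every state-action cost has a policy that is optimal under both kernels.

If $P$ has a twin, even a perfect agent need not reveal $P$ through state-action tasks.

## 3 Analysis of Agents Under Falsified Costs

### 3.1 Which Environments Are Determined by Behavior

We begin with the inversion of the map from costs to $Q$-factors.

**Lemma 1.** Every state-action cost has a unique decomposition $c=MV+g$ with $\min_ag(i,a)=0$ for all $i$. It is given by $V=V_c$ and $g=g_c$. A policy $w$ is optimal if and only if $g_c(i,w(i))=0$ for all $i$.

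*Proof.* The condition $\min_a(c-MV)(i,a)=0$ is Bellman's equation, whose unique solution is $V_c$. The optimal policies are the greedy ones. ∎

The gap of an action is therefore the subsidy needed to make the agent take it. This remains true for imperfect agents.

**Lemma 2.** Let $\tilde c$ be obtained from a state-action cost $c$ by lowering $c(i,a)$ by $t\ge0$. Let $w$ be $\delta$-optimal at $i$ for $\tilde c$. Then

$$w(i)=a\ \Rightarrow\ g_c(i,a)\le t+\delta,\qquad w(i)\ne a\ \Rightarrow\ g_c(i,a)\ge t-\delta.$$

*Proof.* Let $w(i)=a$. We may assume $t<g_c(i,a)$. By Lemma 1, $V_{\tilde c}=V_c$ and $g_{\tilde c}(i,a)=g_c(i,a)-t$. This gap is at most $V^w_{\tilde c}(i)-V_{\tilde c}(i)\le\delta$.

Let $w(i)\ne a$. Then $V^w_{\tilde c}(i)=V^w_c(i)\ge V_c(i)$. Since $V_{\tilde c}\le V_c$, we also have $V_{\tilde c}(i)\le Q_c(i,a)-t$. Subtracting gives $\delta\ge t-g_c(i,a)$. ∎

**Theorem 1.** A kernel $P$ has a twin if and only if one of the following holds.

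1. There are states $i\ne j$ with $p(i,j,a)>0$ for all $a$.
2. There are a nonempty set $F$ of lazy states and a state $j\notin F$ such that, at every state outside $F$, each action that avoids $j$ also avoids $F$.

In particular, a kernel without lazy states has no twin if and only if it is avoidable.

*Proof.* Twins have equal gaps for every cost. Otherwise a subsidy strictly between the two gaps would contradict Lemma 2 with $\delta=0$. By Lemma 1, the range of $M$ is $\{c:g_c=0\}$, so the maps $M$ and $M'$ of twins have the same range. Conversely, equal ranges give equal gaps, and hence the same optimal policies.

A twin thus has the form $P'=P+MX$ for an $S\times S$ matrix $X\ne0$. The rows of $X$ sum to zero, because both kernels are stochastic and $M$ is injective. Nonnegativity of $P'$ gives

$$p(k,j,a)=0\quad\Rightarrow\quad X_{kj}\ge\beta\sum_lp(k,l,a)X_{lj}.\tag{1}$$

Conversely, let $X\ne0$ have zero row sums and satisfy (1). For small $u>0$, the matrix $P'=P+uMX$ is a kernel. Its map $M'=M(\mathrm{Id}-\beta uX)$ has the same range as $M$, so $P'$ is a twin.

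Under condition 1, the matrix $X=e_i(e_i-e_j)^T$ satisfies (1). Under condition 2, so does $X=\sum_{i\in F}e_i(e_j-e_i)^T$.

Now suppose that such an $X$ exists and condition 1 fails. Fix $j$, and at each $k\ne j$ choose an action that avoids $j$. Then (1) gives

$$\min_{k\ne j}X_{kj}\ge\beta\min_{k\ne j}X_{kj}.$$

So the off-diagonal entries of $X$ are nonnegative, and the diagonal entries are nonpositive. If $i$ is not lazy, (1) with $k=j=i$ gives $X_{ii}\ge0$, so row $i$ vanishes.

Choose a column $j$ with a positive entry and let $F=\{i:X_{ij}>0\}$. This set consists of lazy states and does not contain $j$. If $k\notin F$ and $a$ avoids $j$ at $k$, then (1) forces $p(k,l,a)=0$ for all $l\in F$. This is condition 2. ∎

### 3.2 How Few Tasks Suffice

Lemma 2 measures one number at a time. Our main result shows that nearly all of these measurements can be made at once.

**Theorem 2.** Let $0<\varepsilon\le1/12$. In each case below there is an $(\varepsilon,24\varepsilon)$-universal set of $m$ tasks, with a decoder running in time polynomial in $S$, $A$ and $m$.

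| | Kernels | Costs | Number of tasks $m$ |
|---|---|---|---|
| (a) | all | transition | $O\big(AH^3\varepsilon^{-4}\log(H/\varepsilon)\log S\big)$ |
| (b) | doubly avoidable | state-action | $O\big(AH^3\varepsilon^{-4}\log S\big)$ |
| (c) | avoidable | state-action | $A^{O(H\log(H/\varepsilon))}\log S$ |

Each task has a set $I$ of tested states and a set $B$ of marked states. We say that $(I,B)$ *isolates* $(i,j)$ if $I\cap\{i,j\}=\{i\}$ and $B\cap\{i,j\}=\{j\}$. The case $i=j$ is allowed.

**Lemma 3.** For every $\lambda\in(0,1)$ there is a list of $O(\lambda^{-3}\log S)$ pairs $(I,B)$ with two properties. Every $(i,j)$ is isolated by some pair. For every $u\notin\{i,j\}$, at most a fraction $\lambda$ of the pairs isolating $(i,j)$ have $u\in I\cup B$.

*Proof.* Draw $n$ pairs, putting each state in each set independently with probability $\lambda/8$. A pair isolates $(i,j)$ with some probability $\pi\ge\lambda^2/128$. It isolates $(i,j)$ and contains $u$ with probability at most $\lambda\pi/4$. By Chernoff bounds, the first event occurs at least $n\pi/2$ times and the second at most $n\lambda\pi/2$ times, except with probability $2e^{-\Omega(n\lambda^3)}$. A union bound over $i,j,u$ completes the proof. ∎

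For an action $a$ and prices $x,t\in[0,1]$, we use four *templates*. On a transition from $k$ to $l$ under action $b$, they charge

$$\begin{aligned}
c^1&=\mathbf 1_B(k)-t\,\mathbf 1_I(k)[b=a],\\
c^2&=\max\{\mathbf 1_B(k),\ t\,\mathbf 1_I(k)[b\ne a]\},\\
c^3&=\mathbf 1_I(k)\big(x[b=a]+t[b\ne a]\big),\\
c^4&=\mathbf 1_I(k)\big(x\,\mathbf 1_B(l)[b=a]+t[b\ne a]\big).
\end{aligned}$$

Only $c^4$ depends on the next state, and only $c^1$ pays a subsidy. The *local task* of a template at $(i,j)$ is its instance with $I=\{i\}$ and $B=\{j\}$.

**Lemma 4.** Fix a template, an action and prices, and form one task for each pair in the list of Lemma 3. For $c^2,c^3,c^4$ take $\lambda=\varepsilon/(6H)$. For $c^1$ take $\lambda=\varepsilon/(12HA^T)$, where $T=\lceil H\ln(12H/\varepsilon)\rceil$.

For every kernel, all $\varepsilon$-optimal answers and every $(i,j)$, at least two thirds of the answers to the tasks isolating $(i,j)$ are $2\varepsilon$-optimal at $i$ for the local task.

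*Proof.* Let $c$ be the local task, and fix an optimal policy $w^*$ for it. Let $\tilde c$ be the task of an isolating pair, let $w$ be its answer, and put $R=(I\cup B)\setminus\{i,j\}$. The two costs differ by at most $1$, and only on transitions that start or end in $R$. Let $s_0=i,s_1,\dots$ denote the trajectory.

For $c^2,c^3,c^4$ we have $\tilde c\ge c$. Hence

$$V_c^w(i)\le V^w_{\tilde c}(i)\le V^{w^*}_{\tilde c}(i)+\varepsilon\le V_c(i)+\varepsilon+\mathbf E^{w^*}\sum_n\beta^n\big(\mathbf 1_R(s_n)+\mathbf 1_R(s_{n+1})\big).$$

The policy $w^*$ does not depend on the pair. By Lemma 3, the average of the last term over the isolating pairs is at most $2H\lambda=\varepsilon/3$. Markov's inequality gives the claim.

For $c^1$, the costs differ only on transitions that start in $R$. Put $\Delta(R)=\max_v\sum_n\beta^n\Pr^v(s_n\in R)$, where $v$ ranges over policies. Changing the cost once for $w$ and once for $w^*$ gives

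$$V_c^w(i)\le V_c(i)+\varepsilon+2\Delta(R).$$

Under any policy, the probability of $s_n\in R$ is at most $A^n$ times its probability under uniformly random actions. We use this bound for $n<T$ and the bound $1$ for $n\ge T$. The average of $\Delta(R)$ is then at most $H(A^T\lambda+\beta^T)\le\varepsilon/6$, and Markov's inequality applies again. ∎

*Proof of Theorem 2.* In each case we include the tasks of Lemma 4 for every action $a$ and for the templates and prices named below. Fix $(i,j,a)$. For each template and price, the decoder takes a majority vote on whether $w(i)=a$, over the tasks isolating $(i,j)$. Call the outcome *yes* or *no*. By Lemma 4, the outcome agrees with some policy that is $2\varepsilon$-optimal at $i$ for the local task.

In (b) and (c), prices range over a grid of $O(1/\varepsilon)$ points in $[0,1]$ that contains $0$ and $1$ and has mesh at most $\varepsilon$. Suppose that, for an unknown $z\in[0,1]$, the outcome at each grid point $t$ certifies either $z\le t+2\varepsilon$ or $z\ge t-2\varepsilon$. Let $\hat z$ be the least grid point of the first kind, or $1$ if there is none. Then

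$$|\hat z-z|\le3\varepsilon.\tag{2}$$

*Case (c).* Use $c^1$. The local task charges $1$ for being at $j$ and subsidizes $(i,a)$ by $t$. Without the subsidy, the cost decomposes as

$$e_j(k)=(Me_j)(k,b)+\beta p(k,j,b).$$

Avoidability says that $\min_bp(k,j,b)=0$. By Lemma 1, the gap of $(i,a)$ is therefore exactly $z=\beta p(i,j,a)$. Lemma 2 supplies the certificates for (2), so $\hat z/\beta$ has error at most $6\varepsilon$.

*Case (b).* Put $y=1-\beta p(i,i,a)$, and for $j\ne i$ put $z=\beta p(i,j,a)/y$. Both lie in $[0,1]$.

First use $c^2$ with $j\ne i$. In the local task, a policy with $w(i)=b$ has value at $i$ at least

$$\frac{t[b\ne a]+\beta p(i,j,b)}{1-\beta p(i,i,b)}.$$

Equality holds if the policy avoids $\{i,j\}$ at every other state, which is possible. This quantity equals $z$ for $b=a$ and is at least $t$ for $b\ne a$. The optimal value is at most $t$, since some action avoids $\{i,j\}$ at $i$. Thus *yes* certifies $z\le t+2\varepsilon$, and *no* certifies $t\le z+2\varepsilon$.

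Next use $c^3$ with $t=1$ and $x$ on the grid. The best value with $w(i)=a$ is $x/y$. Every policy with $w(i)\ne a$ has value at least $1$. The optimal value is at most $1$, since the agent can leave $i$ at once and never return. Thus *yes* certifies $x\le y+2\varepsilon$, and *no* certifies $y\le x+2\varepsilon$.

By (2), we obtain $\hat y,\hat z\in[0,1]$ with errors at most $3\varepsilon$. The estimates $\hat p(i,j,a)=\hat y\hat z/\beta$ and $\hat p(i,i,a)=(1-\hat y)/\beta$ have errors at most $12\varepsilon$.

*Case (a).* Use $c^3$ and $c^4$ with $\max(x,t)=1$. Let $\theta=t/x$ run through $(\varepsilon/H)(1+\varepsilon)^n$ for $n=0,1,\dots$, stopping at the first value that is at least $2H$. This gives $O(\varepsilon^{-1}\log(H/\varepsilon))$ prices.

Let $\alpha$ be the least expected discounted number of visits to $i$, starting from $i$, among policies with $w(i)=a$. Define $\alpha'$ in the same way for $w(i)\ne a$. Both lie in $[1,H]$. Put $\rho=\alpha/\alpha'$.

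Let $q=1$ for $c^3$ and $q=p(i,j,a)$ for $c^4$. In the local task, the best values with $w(i)=a$ and with $w(i)\ne a$ are $xq\alpha$ and $t\alpha'$. Divide by $x\alpha'$ and note that $1/(x\alpha')\le\max(\rho,\theta)$. We obtain

$$\textit{yes}\ \Rightarrow\ q\rho\le\theta+2\varepsilon\max(\rho,\theta),\qquad \textit{no}\ \Rightarrow\ \theta\le q\rho+2\varepsilon\max(\rho,\theta).$$

A *no* forces $\theta<2\rho$, and hence $\theta\le(q+4\varepsilon)\rho$. In particular, the last price receives *yes*.

Let $\hat\theta$ be the least price receiving *yes*. It is either $\varepsilon/H\le\varepsilon\rho$ or $1+\varepsilon$ times a price receiving *no*. In both cases $\hat\theta\le(q+6\varepsilon)\rho\le2\rho$. The *yes* then gives $\hat\theta\ge(q-4\varepsilon)\rho$, so $|\hat\theta/\rho-q|\le6\varepsilon$.

The decoder divides the value of $\hat\theta$ for $c^4$ by its value for $c^3$. The unknown $\rho$ cancels, and the error is at most $12\varepsilon/(1-6\varepsilon)\le24\varepsilon$.

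In each case, $m$ is of the order of $A$ times the number of prices times the length of the list in Lemma 3. This gives the stated bounds. ∎

**Remark 1.** In sparse environments, solving these few tasks is enough to solve all tasks. Suppose each row of $P$ has at most $d$ nonzero entries, and let $\eta=24\varepsilon$. Each row of $(\hat p-\eta)_+$ lies below the true row and has mass at least $1-2d\eta$. Any completion to a distribution is therefore within $4d\eta$ of the true row in $\ell_1$. By the simulation lemma [5], planning in the completed model is $O(dH^2\varepsilon)$-optimal for every task. A deterministic environment is recovered exactly by rounding when $\varepsilon<1/48$.

### 3.3 How Many Tasks Are Necessary

**Proposition 1.** Suppose $m$ tasks, of either kind, are $(\varepsilon,\eta)$-universal for the avoidable kernels, or for the doubly avoidable kernels with $A\ge3$. Let $S\ge5$ and $\varepsilon\le1$. Then $\eta\ge\varepsilon/8$. Moreover, for every positive integer $d\le S/3$ with $\eta<1/(2d)$,

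$$m\ \ge\ \frac{A}{\log A}\,\log\binom{\lfloor S/3\rfloor}{d}.$$

*Proof.* Let action $a_n$ lead from every state to state $\min(n,3)$. For any task, the optimal values of two states then differ by at most $2$. Form a second kernel by moving mass $\varepsilon/4$ in row $(4,a_1)$ from state $1$ to state $5$. Both kernels belong to the class. State $4$ is never entered, so only the value of taking $a_1$ at $4$ changes, and it changes by at most $\varepsilon$. An optimal policy for the first kernel is thus $\varepsilon$-optimal for the second. Hence $2\eta\ge\varepsilon/4$.

For the second claim, fix three disjoint blocks of $\lfloor S/3\rfloor$ states. Let row $(i,a_n)$ be uniform on an arbitrary $d$-subset of block $n\bmod3$. These kernels belong to the class, and any two differ by $1/d>2\eta$ in some entry. They must therefore receive different lists of optimal answers. There are $\binom{\lfloor S/3\rfloor}{d}^{SA}$ kernels and only $A^{Sm}$ lists. ∎

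Cases (a) and (b) of Theorem 2 are thus optimal in $S$, and optimal in $A$ up to a logarithm. The exponential factor in case (c) arose because the agent can steer toward subsidies meant for other states. The next theorem shows that no choice of state-action tasks removes it.

**Theorem 3.** Fix an integer $r\ge1$, and let $H$ be sufficiently large in terms of $r$. Put $D=\lfloor H/(5r+10)\rfloor$, and let $S\ge4^D$ and $\eta<1/64$. No set of at most $2^D$ state-action tasks is $(H^{-r},\eta)$-universal for the avoidable kernels.

The proof builds a chain of states in which the agent must either risk a step to a state $j$ or return to a state $s$. Whenever the action under study is worth taking at $s$, returning brings no advantage, so the chain acts like a direct step to $j$. A subsidy at $s$ could expose the difference. A tree leading to the largest subsidy of each task prevents this.

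*Proof.* We may assume $A=2$, by giving $a_2,\dots,a_A$ identical rows and keeping their least cost. By repeating tasks, we may assume there are exactly $2^D$ of them. We construct two distant kernels that admit the same answers. Put $K=2D(r+2)$. Then $K+1\le H/2$, so $\beta^{K+1}\ge1/2$.

*Step 1: the kernels.* For $k=1,\dots,2^D$ in turn, let $\ell_k$ minimize $\min_ac_k(\cdot,a)$ among the states not yet chosen, and call the minimum $\rho_k$. Choose two more states $s$ and $j$, and let $\mathcal O$ be the set of remaining states.

A *cloud* is a set of $n=\lceil H^{2r+6}\rceil$ states of $\mathcal O$. The clouds are disjoint and are drawn uniformly at random. A *node* is a cloud or one of the states $\ell_k,s,j$, and we identify it with the uniform distribution on it. Each node has two *exits*, which are mixtures of nodes. Each state of a cloud matches its two actions to the two exits by an independent fair coin. The exits are as follows.

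- Two clouds $N,N'$, the state $j$ and all unused states have exits $N$ and $N'$.
- At $\ell_k$, an action attaining $\rho_k$ stays at $\ell_k$. The other action leads to $N$.
- A complete binary tree of clouds has root $Z$ and $2^D$ leaves. The exits of an inner cloud are its children. Leaf $k$ is the first of a path of $D$ clouds ending at $\ell_k$. Each cloud of this path has one exit to the next node and one to $N$.
- Put $L_0=s$ and $\nu_h=\beta^h(\tfrac14j+\tfrac12Z)+(1-\tfrac34\beta^h)N$. For $h=1,\dots,K$, a cloud $L_h$ has exits $L_{h-1}$ and $\nu_h$.
- At $s$, action $a_1$ leads to $\tfrac14j+\tfrac14Z+\tfrac12N$, and action $a_2$ leads to $N'$.

For large $H$ this uses fewer than $4^D$ states. It defines $P$. Let $P'$ be obtained by adding $\tfrac14(L_K-\nu_{K+1})$ to row $(s,a_1)$, which leaves it a distribution. In both kernels the two rows at each state have disjoint supports, so both are avoidable. Also,

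$$p(s,j,a_1)-p'(s,j,a_1)=\beta^{K+1}/16\ge1/32.\tag{3}$$

*Step 2: ideal values.* Fix a task $c=c_k$. Let $(C_1,C_2)$ be the two costs of a uniformly random state of $\mathcal O$, in random order. Assign an *ideal value* $v$ to each node and extend it linearly to mixtures. A cloud whose exits have values $v_1,v_2$ has value

$$\mathbf E\min(C_1+\beta v_1,\ C_2+\beta v_2),$$

and the single states obey Bellman's equation with their exits in $P$. This system is a contraction. It has a unique solution, which satisfies $|v|\le H$ and does not depend on the random draws.

Put $\mu=\mathbf E\min(C_1,C_2)$ and $U=H\mu-v$. Then $U(N)=U(N')=0$ and $|U|\le2H$. If $U$ equals $u_1,u_2$ on the exits of a cloud, its value on the cloud is

$$\mu+\mathbf E\max(\beta u_1-C_1,\ \beta u_2-C_2)=\beta u_2+\phi(u_1-u_2),\tag{4}$$

where $\phi(x)=\mu+\mathbf E\max(\beta x-C_1,-C_2)$.

The function $\phi$ is convex, nondecreasing and $1$-Lipschitz, with $\phi(0)=0$. Its iterates $\phi^h$ have the same properties. Choosing the cheaper action, with ties broken by a fair coin, shows that $\phi(x)\ge\beta x/2$. Hence

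$$\phi^h(x)\ge-2^{-h}|x|.\tag{5}$$

Put $\gamma=\mu-\rho_k\in[0,2]$ and $\sigma=2H2^{-D}$. The self-loop gives $U(\ell_k)\ge H\gamma$. By (4) and (5), every leaf of the tree has $U\ge-\sigma$, and leaf $k$ has $U\ge\phi^D(H\gamma)$. The expression (4) is symmetric and nondecreasing in $u_1,u_2$, and it falls by $\beta\sigma$ when both fall by $\sigma$. Induction up the tree gives

$$U(Z)\ge\phi^{2D}(H\gamma)-\sigma.\tag{6}$$

*Step 3: the chain imitates a direct step.* Put $W=\tfrac14U(j)+\tfrac12U(Z)$, so that $U(\nu_h)=\beta^hW$. Let $Y_h=U(L_h)-\beta^{h+1}W$. By (4), $Y_h=\phi(Y_{h-1})$.

Let $\bar g\ge0$ be the gap of $(s,a_1)$ computed from the ideal values. Since $c(s,a_1)\ge\rho_k$, inequality (6) gives

$$Y_0=\bar g+\mu-c(s,a_1)-\tfrac\beta4U(Z)\le\bar g+\sigma+x_0,\qquad x_0:=\gamma-\tfrac\beta4\phi^{2D}(H\gamma).$$

If $x_0\le0$, then $\phi^K(x_0)\le0$. Otherwise $0<x_0\le\gamma$ and $\phi^{2D}(H\gamma)<8\gamma$. Convexity then gives $\phi^{2D}(x)\le8x/H$ on $[0,H\gamma]$, so $\phi^K(x_0)\le2(8/H)^{r+2}$.

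We now use the Lipschitz property for an upper bound on $Y_K$, and (5) with $|Y_0|\le4H$ for a lower bound:

$$-\xi\le Y_K\le\bar g+\xi,\qquad\xi:=4H2^{-D}+2(8/H)^{r+2}.\tag{7}$$

Evaluated at the same ideal values, the $Q$-factor of $(s,a_1)$ under $P'$ is $v(s)+\bar g-\beta Y_K/4$. By (7), it is at least $v(s)-\xi$. If $\bar g=0$, it is within $\xi$ of $v(s)$. All other $Q$-factors are the same for the two kernels.

*Step 4: actual values.* At each state, let $w$ minimize the cost plus $\beta$ times the ideal value of the exit in $P$. Let $\bar V$ be this minimum. It equals $v$ at the single-state nodes, and its average over a cloud has expectation equal to the ideal value of that cloud.

Put $\zeta=H^{-r-1}/4$. Apply Hoeffding's inequality [7] to the sampling without replacement and then to the coins. A cloud average deviates by more than $\zeta$ with probability at most

$$4\exp\big(-n\zeta^2/(8H^2)\big)\le4e^{-H^2/128}.$$

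There are $2^{O(H)}$ pairs of a cloud and a task. For large $H$ we can therefore fix a draw with no such deviation.

For this draw, under both $P$ and $P'$, the vector $\bar V$ satisfies Bellman's equation and the evaluation equation of $w$ up to an error of $\zeta+\xi$. By contraction, $w$ is $2H(\zeta+\xi)$-optimal under both kernels. For large $H$ this is at most $H^{-r}$. The two kernels thus admit the same answers to all tasks, and (3) forces $\eta\ge1/64$. ∎

**Remark 2.** At $S=4^D$ the horizon is only $O(\log S)$, yet more than $\sqrt S$ state-action tasks are needed. With the same horizon and accuracy and with three actions, Theorem 2(b) uses only polylogarithmically many tasks for doubly avoidable kernels.

## 4 Numerical Example

Consider the three-level water reservoir of [8], with $\beta=0.8$ and

$$P_{a_1}=\begin{bmatrix}1&0&0\\0.6&0.4&0\\0.1&0.5&0.4\end{bmatrix},\qquad P_{a_2}=\begin{bmatrix}0.3&0.7&0\\0.1&0.2&0.7\\0&0&1\end{bmatrix}.$$

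Neither action avoids state $1$ at state $2$, so Theorem 1 provides a twin. Taking $X=0.1\,e_2(e_2-e_1)^T$ gives

$$P'_{a_1}=\begin{bmatrix}1&0&0\\0.532&0.468&0\\0.14&0.46&0.4\end{bmatrix},\qquad P'_{a_2}=\begin{bmatrix}0.356&0.644&0\\0.016&0.284&0.7\\0&0&1\end{bmatrix}.$$

The two reservoirs have the same optimal policies for every state-action cost. A perfect operator therefore need not know whether the water rises from the middle level, with the valve open, with probability $0.1$ or $0.016$. The tasks of Theorem 2(a) distinguish the two cases once $48\varepsilon<0.084$.

Next consider a doubly avoidable environment with $\beta=0.8$. Suppose action $a$ at $i$ moves to $j$ with probability $0.5$ and stays at $i$ with probability $0.25$. In the local task $c^2$, an optimal agent switches to $a$ when $t$ passes $z=0.5$. In the local task $c^3$ with $t=1$, it abandons $a$ when $x$ passes $y=0.8$. The decoder returns $yz/\beta=0.5$ and $(1-y)/\beta=0.25$, whatever the rest of the environment is.

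## 5 Conclusion and Future Work

The falsification thresholds that let an attacker control an agent also measure what the agent knows. We have used them to show that, with the other parameters fixed, $\Theta(\log S)$ Markov tasks are necessary and sufficient to force a world model. The error of that model is proportional to the agent's regret. For state-action costs, avoidability governs both whether the model is determined and how many tasks are needed.

We have not optimized the powers of $H$ and $1/\varepsilon$, and the exponents in Theorems 2(c) and 3 differ by logarithmic factors. Our agents are also assumed to be near-optimal from every state. Agents that are competent only from one initial distribution, or that observe the state only partially, are natural subjects for future work.
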